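# Hardware-Oblivious Scheduling of LLM Request Bursts: From Token Steps to Wall-Clock Latency

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case guarantees for scheduling under a Key-Value (KV) cache limit usually count decoding steps. On a GPU, the duration of a step depends on the batch and on the hardware. We ask whether one schedule, chosen without any timing information, can be near-optimal in wall-clock latency on all hardware at once. We study non-preemptive scheduling of a burst of requests with known lengths, each using at most $T=\alpha M$ of the $M$ cache slots.

When step time is affine in cache occupancy, the best such ratio tends to exactly **2** as $\alpha\to0$, and a randomized polynomial-time algorithm attains this limit. Smallest Volume First (SVF) has worst-case ratio $\Theta(\sqrt T)$ in the same regime. Adding one pacing test to SVF gives a deterministic ratio of at most $7/(3(1-\alpha))$. With an additional unknown monotone prefill cost, the best ratio lies between $3$ and $4.5/(1-\alpha)$. For monotone subadditive step times whose decoding cost at most doubles when contexts double, it is $\Theta(\log T)$.

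## 1 Introduction

A request to a Large Language Model (LLM) holds a KV cache that grows with every generated token. In the model of Jaillet et al. [1], requests share a cache of size $M$ and every step takes one unit of time. Kong, Qi, Ye and Zhou [2] rank requests by *volume*, the cache usage summed over a request's lifetime. For a burst of requests with known lengths, their SVF rule is a $(1+\frac{2}{1-\alpha})$-approximation for total latency, where $\alpha M$ is the largest peak footprint. For bounded outputs and very large bursts, as $\alpha\to0$, Bao [3] lowers this ratio to 2 and gives another algorithm whose ratio tends to 1.

Real steps are not of equal length. Li, Wang and Si [4] find that step time on an H800 is almost exactly affine in KV traffic and prefill tokens. Kong et al. also observe that steps slow down as the cache fills. They defend the step count as a hardware-independent abstraction by checking that logical and measured volumes rank requests almost identically. This suggests a question: **is there a hardware-independent guarantee?** That is, can one schedule compete in wall-clock time with the optimum for each machine?

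The right ranking is not enough. If step time is mostly fixed overhead, large batches are best. If it is mostly cache reads, each admitted request slows all the others, and serial execution is best. A hardware-oblivious schedule must choose one degree of concurrency for both cases.

We make this choice by limiting the rate at which volume is processed. The key observation is that this limit can be enforced together with the memory limit without their delays adding up. Our contributions all concern a non-preemptive burst with known lengths on one worker.

- **Step guarantees do not transfer.** Suppose step time is affine in cache occupancy, and a full step takes $\kappa$ times as long as an empty one. For $\alpha\le1/2$, SVF has worst-case ratio $\Theta(\min\{\kappa,\sqrt T\})$. The lower bound also applies to schedules that are exactly optimal in steps.
- **A tight ratio for affine step times.** For $\alpha<1$, some schedule is within $2/(1-\alpha)$ of optimal for all coefficients simultaneously. No ratio below 2 is possible, even with randomization. We obtain $2+O(\alpha^{1/4})$ in randomized polynomial time for small $\alpha$, and $7/(3(1-\alpha))$ with a greedy rule.
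- **Richer step times.** Prefill costs strictly raise the best ratio but keep it constant. For the general subadditive family of Section 2.1, the best ratio is logarithmic in $T$.

*Related work and the origins of the techniques are discussed in Appendix A.*

**Table 1.** Best ratio achievable by one schedule against a whole family of step times.

| Family (Section 2.1) | Lower bound | Upper bound |
|---|---|---|
| Affine | $2$ | $2/(1-\alpha)$ |
| Affine plus prefill | $3$ | $4.5/(1-\alpha)$ |
| Subadditive | $\Omega(\log T)$ | $O(\log T)$ |

## 2 Method

### 2.1 Preliminaries

**Requests and schedules.** There are $n$ requests, all present at time zero. Request $j$ has integer prompt and output lengths $s_j,o_j\ge1$. Its peak and volume are
$$p_j=s_j+o_j,\qquad v_j=s_jo_j+\tfrac12o_j(o_j+1).$$
Let $T=\max_jp_j\le M$ and $\alpha=T/M$.

A schedule assigns an integer start $\tau_j\ge0$ to each request. The request has *context* $s_j+k$ in step $\tau_j+k$, for $1\le k\le o_j$, and finishes in step $C_j=\tau_j+o_j$. Let $m(t)$ be the sum of the contexts in step $t$, and let $U(t)=\sum_{u\le t}m(u)$. The schedule is feasible if $m(t)\le M$ for all $t$.

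Number the requests so that $v_1\le\dots\le v_n$, and put
$$V_j=\sum_{i\le j}v_i,\qquad W=\sum_jV_j,\qquad D=\sum_jo_j.$$

**Clocks.** A *clock* $\Delta$ gives the duration $\Delta_t$ of each step as a function of its batch. We use three nested families.

1. *Affine clocks* have $\Delta_t=a+b\,m(t)$, with $a,b\ge0$.
2. *Prefill clocks* have $\Delta_t=a+b\,m(t)+\sum_{j:\tau_j=t-1}G(s_j)$, where $G\ge0$ is any nondecreasing function. Linear $G$ gives the form fitted in [4].
3. *Subadditive clocks* have
$$\Delta_t=f(\text{contexts in step }t)+g(\text{prompts first run in step }t).$$
Here $f$ and $g$ are nonnegative functions of multisets, with $g(\emptyset)=0$. Neither decreases when an element is added or enlarged, and both are subadditive under multiset sum. Doubling all contexts at most doubles $f$.

The third family includes maxima of overhead, memory and compute times. It also includes sparse attention that reads at most $w$ cached tokens per request. Empty steps are charged like any others, so deleting them can only help.

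### 2.2 Algorithms

**Paced SVF.** Fix a rate $\lambda>0$ and set $\tau_0=0$. For $j=1,\dots,n$, let $\tau_j$ be the smallest integer $\tau\ge\tau_{j-1}$ such that the schedule of requests $1,\dots,j$ satisfies
$$m(t)\le M\quad\text{and}\quad U(t)\le\lambda t\qquad\text{for all }t.$$
We call these the *memory test* and the *pace test*. Omitting the pace test gives SVF. The default rate is
$$\lambda_0=\min\{W/D,\ (M-T)/2\},$$
which uses no timing information.

**Gated SVF.** This variant handles prefill. Build a list from the back by alternately taking the remaining request of largest volume and the remaining request of largest prompt, beginning with volume. Let $q_j$ be the position of $j$ counted from the back.

Now go through the list from the front. Give $j$ the smallest start $\tau\ge0$, no earlier than its predecessor's, that passes both the memory test and the following *gate*. At most $\frac94q_j$ requests may be unfinished after step $\tau$, counting $j$ and everything behind it.

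**Dyadic Batching.** This variant handles subadditive clocks. It classifies requests by output length in powers of two, and cuts each class into groups of geometrically growing size by prompt length. It runs one batch at a time, always from a class with the most unfinished requests. Appendix B.6 gives the details.

## 3 Theoretical Guarantees

### 3.1 Problem Formulation

Let $R(t)$ be the number of requests with $C_j\ge t$. The total end-to-end latency of a schedule $S$ is
$$\mathrm{TEL}_\Delta(S)=\sum_j\sum_{t\le C_j}\Delta_t=\sum_tR(t)\Delta_t .$$
Let $\mathrm{OPT}_\Delta$ be its minimum over feasible schedules. This benchmark knows the clock. The **oblivious ratio** of $S$ for a family of clocks is the least $\rho$ such that $\mathrm{TEL}_\Delta(S)\le\rho\,\mathrm{OPT}_\Delta$ for every clock in the family.

Our lower bounds on this ratio hold for randomized schedules in a strong form: one fixed clock has a large expected ratio. Polynomial time means polynomial in the input size with token lengths written in unary.

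### 3.2 Separating Steps from Volume

Under a prefill clock, $\mathrm{TEL}_\Delta=aX+bY+Z_G$, where
$$X=\sum_jC_j,\qquad Y=\sum_jU(C_j),\qquad Z_G=\sum_jG(s_j)R(\tau_j+1).$$
The *step cost* $X$ is the objective of [1–3]. Write $X^*$ for its minimum.

Let $r_j=n-j+1$ be the rank of $j$ by decreasing volume, so that $W=\sum_jr_jv_j$. Let $r'_j$ be its rank by decreasing prompt. Gated SVF breaks ties according to these ranks. Define
$$W_G=\sum_jr'_jG(s_j),\qquad W'=\sum_j(r_j-\tfrac12)v_j .$$

**Proposition 3.1 (Lower Bounds on OPT).** *Every feasible schedule satisfies*
$$X\ge D,\qquad W\le Y\le MX,\qquad Z_G\ge W_G,\qquad X\ge\frac{W'}M+\frac D3 .$$
*Hence, for every prefill clock,*
$$\mathrm{OPT}_\Delta\ge aX^*+bW+W_G. \tag{1}$$

It therefore suffices to compare $X$, $Y$ and $Z_G$ separately with $X^*$, $W$ and $W_G$. The proof is in Appendix B.1.

### 3.3 Worst-Case Bounds under Affine Clocks

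We first determine how much SVF loses.

**Theorem 3.2 (SVF in Wall-Clock Time).** *Let $\alpha<1$. For an affine clock with $a>0$ and $\kappa=1+bM/a$,*
$$\frac{\mathrm{TEL}_\Delta(\mathrm{SVF})}{\mathrm{OPT}_\Delta}\le\frac2{1-\alpha}+\min\{\kappa,\,8\sqrt T\}.$$
*Conversely, fix $\kappa\ge1$ and a perfect square $T\ge4$. There are instances with arbitrarily small $\alpha$ on which SVF, and every schedule minimizing $X$, has ratio at least $(1/\kappa+3/\sqrt T)^{-1}$.*

Thus the whole factor $\kappa$ can be lost when contexts are long. The proof is in Appendix B.3. The next lemma removes this loss.

**Lemma 3.3 (Paced Volume Certificate).** *If $0<\lambda\le(M-T)/2$, Paced SVF satisfies $\tau_j\le V_j/\lambda$ for every $j$. Consequently,*
$$X\le D+W/\lambda,\qquad Y\le\lambda D+W. \tag{2}$$

*Proof Sketch.* Consider the last pace failure before $j$ starts. It certifies about $\lambda t^*$ units of volume in the first $t^*$ steps, for some $t^*$. Every later waiting step is a memory failure. The part of a request that lies after $t^*$ keeps the request's peak, so the certificate of [2] applies to these parts alone. It yields $\lambda$ further units of volume per waiting step. The complete proof is in Appendix B.2. ∎

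**Theorem 3.4 (Worst-Case Bound of Paced SVF).** *For $\alpha<1$, Paced SVF with rate $\lambda_0$ has oblivious ratio at most $\frac7{3(1-\alpha)}$ for affine clocks.*

*Proof.* By (2), we have $Y\le2W$ and $X\le\max\{2D,\ D+2W/((1-\alpha)M)\}$. Since $\sum_jv_j\le\alpha MD$, Proposition 3.1 gives
$$(1-\alpha)D+\frac{2W}M\le D+\frac{2W'}M=\frac D3+2\Big(\frac{W'}M+\frac D3\Big)\le\frac73X^*.$$
Also $2D\le2X^*$. Now apply (1) with $G=0$. ∎

Choosing between Paced SVF and a schedule with good step cost gives the best possible constant.

**Theorem 3.5 (The Optimal Ratio Tends to 2).** *For affine clocks:*

1. *If $\alpha<1$, some schedule has oblivious ratio at most $2/(1-\alpha)$.*
2. *If $\alpha\le1/81$, a randomized polynomial-time algorithm always returns a feasible schedule, with expected oblivious ratio at most $2/(1-\alpha)+49\alpha^{1/4}$.*
3. *No randomized algorithm guarantees a ratio below $2$, however small an upper bound is placed on $\alpha$.*

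*Proof Sketch.* Take a schedule with step cost $X$ close to $X^*$. If $W/X>(M-T)/2$, it already has $Y\le MX<2W/(1-\alpha)$. Otherwise Lemma 3.3 allows the rate $W/X$, which gives step cost at most $D+X$ and $Y\le2W$. For the lower bound, one group of requests dominates the step cost and another dominates the cache cost. Any completion order makes one group wait for the other. The complete proof is in Appendices B.4 and C.1. ∎

**Remark.** Lemma 3.3 also protects individual requests. Under every affine clock, request $j$ finishes by wall-clock time $(a+b\lambda)(V_j/\lambda+o_j)$.

### 3.4 Worst-Case Bounds under Richer Clocks

An unknown prefill cost has no known amount to pace. Gated SVF instead limits how many requests can be delayed by each expensive one.

**Theorem 3.6 (Prefill Clocks).** *For $\alpha<1$, Gated SVF has oblivious ratio at most $\frac9{2(1-\alpha)}$ for prefill clocks. No randomized algorithm guarantees a ratio below $3$, even for linear $G$ and arbitrarily small $\alpha$.*

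**Theorem 3.7 (Subadditive Clocks).** *For every $\alpha\le1$, Dyadic Batching has oblivious ratio $O(\log T)$ for subadditive clocks. Every randomized algorithm has worst-case ratio $\Omega(\log T)$. This holds even for arbitrarily small $\alpha$ and for the sparse-attention clocks $f(B)=\sum_{x\in B}\min\{x,w\}$, $g=0$.*

The upper bounds are proved in Appendices B.5 and B.6, and the lower bounds in Appendix C.

## 4 Conclusion

For a burst with known lengths and affine step times, ignorance of the hardware costs a worst-case factor of exactly two as $\alpha\to0$. Volume remains a good priority, provided the rate at which it is processed is also controlled.

We have not determined the exact constant with prefill, which lies in $[3,4.5]$ in this limit. Our results are theoretical, and the lower-bound instances use widely separated request lengths. Arrivals over time and predicted output lengths remain to be studied.

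## A Related Works

**Memory-constrained LLM scheduling.** The approximation and competitive ratios of [1–3, 5–7] measure latency in steps. Batch-dependent step times appear in the stochastic models of [4, 8]. The closest is [4], whose priority index uses the hardware coefficients and is optimal in a fluid limit. Our bounds hold on every finite burst and use no coefficients. Staggered and rate-limited admission have been used to smooth memory usage and avoid evictions [6, 9, 10]. We limit cumulative volume in order to control step durations. We know of no earlier bound for one KV-cache schedule against a family of clocks.

**Simultaneous approximation.** Stein and Wein [11] construct schedules that are good for two objectives at once. Epstein et al. [12] find one job order for every unknown machine-speed profile, and [13] studies scenarios for job parameters. In these models the speed of the machine does not depend on a batch chosen by the scheduler.

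**Techniques.** The prefix-volume lower bound and the certificate for memory failures come from [2]; see also [7]. The last inequality of Proposition 3.1 applies the mean-busy-time method [14]. Lemma B.1 uses randomized rounding with alterations in the manner of [15]. We need it because the near-optimality result of [3] assumes bounded outputs and large bursts. Batching parallel jobs by powers of two in length is classical [16].

## B Detailed Proofs of the Guarantees

### B.1 Proof of Proposition 3.1

The bounds $X\ge D$ and $Y\le MX$ follow from $C_j\ge o_j$ and $U(t)\le Mt$. By the $k$-th completion, $k$ requests have been fully processed. Their volumes sum to at least the $k$ smallest volumes, and likewise for their prefill costs. Summing over $k$ gives $Y\ge W$ and $Z_G\ge W_G$.

For the last inequality, spread the volume of step $t$ uniformly over $[t-1,t]$. The centroid of request $j$ is
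$$\mu_j=\frac1{v_j}\sum_{k=1}^{o_j}(s_j+k)\big(\tau_j+k-\tfrac12\big).$$
Thus $C_j-\mu_j$ is the average of $o_j-k+\frac12$ with weights $s_j+k$. Constant weights give $o_j/2$, and weights $k$ give $o_j/3+1/6$. Hence $C_j\ge\mu_j+o_j/3$.

Requests $1,\dots,k$ place mass $V_k$ on $[0,\infty)$ with density at most $M$. Therefore
$$\sum_{j\le k}v_j\mu_j\ge\frac{V_k^2}{2M}=\sum_{j\le k}v_j\,\frac{V_j-v_j/2}M .$$
Multiply by $1/v_k-1/v_{k+1}\ge0$, with $1/v_{n+1}=0$, and sum over $k$. This gives $\sum_j\mu_j\ge W'/M$, so $X\ge W'/M+D/3$. ∎

### B.2 Proof of Lemma 3.3

Every sufficiently late start passes both tests, so the schedule is well defined. Fix $j$, and let $U_{<h}$ denote the cumulative volume of requests $1,\dots,h-1$.

For $0\le\tau<\tau_j$, let $h(\tau)\le j$ be the first request whose start exceeds $\tau$. The algorithm tried start $\tau$ for this request, and at least one test failed.

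**Step 1: The last pace failure.** Let $\tau^*$ be the largest $\tau<\tau_j$ at which $h(\tau)$ failed the pace test, and put $h=h(\tau^*)$. Let $t^*$ be a step at which the test was violated. Requests $1,\dots,h-1$ pass the test by themselves, so $t^*>\tau^*$. Moreover,
$$\lambda t^*\le U_{<h}(t^*)+v_h\le U_{<j}(t^*)+v_j. \tag{3}$$
If there is no pace failure, put $t^*=0$. The outer inequality of (3) still holds. If $t^*\ge\tau_j$, then (3) gives $\lambda\tau_j\le V_j$. So assume $t^*<\tau_j$.

**Step 2: The later memory failures.** Let $t^*<t\le\tau_j$ and $h=h(t-1)$. By the choice of $\tau^*$, start $t-1$ failed the memory test for $h$, at some step $t'\ge t$. Every request $i<h$ has $\tau_i\le t-1$. So if $i$ runs in step $t'$, it also runs in step $t$. Consequently,
$$\sum_{i<j\text{ running in step }t}p_i>M-p_h\ge M-T\ge2\lambda. \tag{4}$$

**Step 3: Volume after $t^*$.** Suppose request $i<j$ runs for $e_i$ steps after step $t^*$. These are its last $e_i$ steps, so their volume is
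$$e_i\Big(p_i-\frac{e_i-1}2\Big)\ge\frac{e_ip_i}2 .$$
Summing (4) over $t^*<t\le\tau_j$ gives
$$V_{j-1}-U_{<j}(t^*)\ge\frac12\sum_{i<j}e_ip_i\ge\lambda(\tau_j-t^*).$$
Adding (3) yields $V_j\ge\lambda\tau_j$.

Summing $C_j=\tau_j+o_j$ gives the bound on $X$. The pace test gives $Y\le\lambda X$, and hence the bound on $Y$. ∎

The proof does not require $M$ to be an integer.

### B.3 Proof of Theorem 3.2

**Upper bound.** SVF has no pace failures. Steps 2 and 3 above, with $t^*=0$ and $\lambda=(M-T)/2$, recover the bound of [2]:
$$X\le D+\frac{2W}{(1-\alpha)M}\le\Big(1+\frac2{1-\alpha}\Big)X^*. \tag{5}$$
Let $I_j=U(C_j)-U(\tau_j)$ be the volume processed while $j$ runs. Only requests before $j$ run in the first $\tau_j$ steps, so $Y\le W+\sum_jI_j$. We bound this sum in two ways.

First, $I_j\le Mo_j$, so $b\sum_jI_j\le(\kappa-1)aD$. Together with (1) and (5), this bounds the ratio by $\kappa+2/(1-\alpha)$.

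Second, at least $r_j$ requests have volume at least $v_j$, so $W\ge v_jr_j^2/2$. Since $v_j\ge o_j^2/2$ and $v_1\ge2$, we obtain
$$v_j\le2W/r_j^2,\qquad o_j\le2\sqrt W/r_j,\qquad n\le\sqrt W .$$
Request $i$ contributes at most $\min\{v_i,To_j\}$ to $I_j$. Hence
$$I_j\le\int_0^\infty\min\{2W/x^2,\,To_j\}\,dx=2\sqrt{2WTo_j}\le\frac{4\sqrt T\,W^{3/4}}{\sqrt{r_j}}.$$
Summing gives $\sum_jI_j\le8\sqrt T\,W^{3/4}\sqrt n\le8\sqrt T\,W$. By (1) and (5), the ratio is at most
$$\max\Big\{1+\frac2{1-\alpha},\ 1+8\sqrt T\Big\}\le\frac2{1-\alpha}+8\sqrt T .$$

**Lower bound.** Take $h$ large requests with $(s,o)=(T-1,1)$ and $k=h\sqrt T$ small requests with $(s,o)=(1,1)$. Set $M=hT+2k$, so that $\alpha\le1/h$. Choose $a=1$ and $b=(\kappa-1)/M$.

SVF runs everything in one step, and this is the only schedule minimizing $X$. Its latency is at least $k\kappa$. Running the small requests in step 1 and the large ones in step 2 costs
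$$k(1+2bk)+h(2+bM)\le k\big(1+3\kappa/\sqrt T\big),$$
where we used $k\le M/\sqrt T$ and $h=k/\sqrt T$. Dividing proves the claim. ∎

### B.4 Proof of Theorem 3.5, Parts 1 and 2

Start with any feasible schedule $S_0$ of step cost $X_0$, and put $\lambda=W/X_0$.

- If $\lambda>(M-T)/2$, output $S_0$. It has $Y\le MX_0<2W/(1-\alpha)$.
- Otherwise, output Paced SVF with rate $\lambda$. By (2) and $D\le X^*\le X_0$, it has $X\le X^*+X_0$ and $Y\le2W$.

In both cases, (1) bounds the oblivious ratio by
$$\max\Big\{1+\frac{X_0}{X^*},\ \frac2{1-\alpha}\Big\}\le\frac2{1-\alpha}+\frac{X_0-X^*}{X^*}. \tag{6}$$
Taking $X_0=X^*$ proves part 1. Part 2 follows from (6) and the next lemma.

**Lemma B.1.** *If $\varepsilon=\alpha^{1/4}\le1/3$, a feasible schedule with $\mathbb E[X_0]\le(1+49\varepsilon)X^*$ can be sampled in polynomial time.*

*Proof.* A schedule minimizing $X$ has no empty step before its last completion, so its starts are at most $D$. Solve the linear program
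$$\min\sum_{j,\tau}(\tau+o_j)x_{j\tau}$$
over $x_{j\tau}\ge0$, $0\le\tau\le D$, subject to
$$\sum_\tau x_{j\tau}=1\quad\forall j,\qquad\sum_j\ \sum_{\tau:\,\tau<t\le\tau+o_j}(s_j+t-\tau)x_{j\tau}\le M\quad\forall t.$$
Its value is at most $X^*$.

Independently for each $j$, *divert* it with probability $3\varepsilon$, and otherwise draw $\tau_j$ from $x_{j\cdot}$. An undiverted request is *rejected* if the other undiverted requests use more than $(1-2\varepsilon)M$ in its last step. Otherwise it is *kept*.

Condition on the draw of $j$. The load of the others in that step is a sum of independent variables in $[0,\alpha M]$. Its mean is at most $(1-3\varepsilon)M$, so its variance is at most $\alpha M^2$. By Chebyshev's inequality, $j$ is rejected with probability at most $\alpha/\varepsilon^2=\varepsilon^2$.

The load of the kept requests can fall only after one of them finishes. Its maximum is therefore attained in the last step of some kept request, where it is at most $(1-2\varepsilon+\alpha)M\le(1-\varepsilon)M$. The expected step cost of the kept requests is at most $X^*$.

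Let $J$ be the set of diverted and rejected requests. Run $J$ concurrently in the remaining capacity $\varepsilon M$, using Paced SVF with rate $\varepsilon M/4$. Lemma 3.3 applies because $T\le\varepsilon M/2$. The step cost of $J$ is at most
$$\sum_{j\in J}o_j+\frac4{\varepsilon M}\Big(\sum_{j\in J}v_j+\sum_{i<j;\ i,j\in J}v_i\Big).$$
We have $\Pr[j\in J]\le4\varepsilon$. Two distinct requests both lie in $J$ only if both are diverted or at least one is rejected. This has probability at most $9\varepsilon^2+2\varepsilon^2$. Using $\sum_jv_j\le\alpha MD$, the expected cost of $J$ is at most
$$4\varepsilon D+16\alpha D+44\varepsilon W/M\le49\varepsilon X^*.\qquad∎$$

### B.5 Proof of the Upper Bound in Theorem 3.6

Once all earlier requests have finished, both tests of Gated SVF pass. So the schedule is well defined.

Request $j$ is taken no later than the $r_j$-th choice by volume, and no later than the $r'_j$-th choice by prompt. Thus
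$$q_j\le2r_j-1,\qquad q_j\le2r'_j .$$

**Cache and prefill costs.** Since $R$ is nonincreasing, the gate gives $R(t)\le\frac94q_j$ whenever $j$ runs in step $t$. Hence
$$Y=\sum_tR(t)m(t)\le\tfrac94\sum_jq_jv_j\le\tfrac92W,\qquad Z_G\le\tfrac94\sum_jq_jG(s_j)\le\tfrac92W_G .$$

**Step cost.** Write $R(t)=B(t)+Q(t)$, where $B(t)$ requests run in step $t$ and $Q(t)$ have not started. If $Q(t)>0$, the first waiting request $h$ has $q_h=Q(t)$, and start $t-1$ was refused to it.

If the gate refused it, then $B(t)+Q(t)>\frac94Q(t)$, so $Q(t)<\frac45B(t)$. If the memory test refused it, the peaks of the running requests sum to more than $M-T$, as in (4). Each running request $i$ has $q_i>Q(t)$. So in all cases,
$$Q(t)\le\frac45B(t)+\frac1{M-T}\sum_{i\text{ running in step }t}p_iq_i .$$
Sum over $t$, using $\sum_tB(t)=D$, $p_io_i\le2v_i$ and $q_i\le2(r_i-\frac12)$. This gives
$$X\le\frac95D+\frac{4W'}{(1-\alpha)M}\le\frac1{1-\alpha}\Big[4\Big(\frac{W'}M+\frac D3\Big)+\frac7{15}D\Big]\le\frac{67}{15(1-\alpha)}X^* .$$
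Since $67/15<9/2$, inequality (1) completes the proof. ∎

### B.6 Proof of the Upper Bound in Theorem 3.7

Write $y\times x$ for the multiset of $y$ copies of $x$. We do not optimize constants.

**Step 1: The schedule.** For each power of two $d$, form the class of requests with $d\le o_j<2d$. There are $L\le1+\log_2T$ nonempty classes. Sort each class by decreasing prompt. Its group $i\ge0$ consists of the requests in positions $2^i,\dots,2^{i+1}-1$.

For a nonempty group $i$, let $\sigma$ be its largest prompt, and put
$$k=2^i,\qquad x=\sigma+\lfloor d/2\rfloor+1,\qquad y=\min\{k,\lfloor M/x\rfloor\}.$$
Since $x\le\sigma+d\le M$, we have $y\ge1$. Every peak in the group is at most $\sigma+2d\le4x$.

Cut the group into batches of $\max\{1,\lfloor y/4\rfloor\}$ requests, with the last batch possibly smaller. Each batch fits in memory. The batch size is at least $y/7$, so there are at most $\lceil7k/y\rceil\le8k/y$ batches.

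Within a class, order the batches by decreasing group index. Repeatedly choose a class with the most unfinished requests, start its next batch, and run that batch alone to completion.

**Step 2: The cost of a group.** Fix a subadditive clock and a group, and put
$$F=\tfrac d2f(y\times x)+g(y\times\sigma).$$
By monotonicity and the doubling condition, a batch takes time at most
$$2d\,f(y\times4x)+g(y\times\sigma)\le16F .$$
When it starts, its class has fewer than $2k$ unfinished requests. So $R(t)\le2kL$ throughout the batch. The steps of this group therefore contribute at most
$$\frac{8k}y\cdot16F\cdot2kL=256L\,\frac{k^2F}y \tag{7}$$
to $\sum_tR(t)\Delta_t$.

**Step 3: A witness set.** Let $H$ be group $i-1$ of the same class, or group $0$ itself if $i=0$. Then $k/2\le|H|\le k$. Every member of $H$ has prompt at least $\sigma$ and output at least $d$.

Consider any feasible schedule of $H$ alone. Call a request *mature* during its steps numbered $\lfloor d/2\rfloor+1,\dots,d$. There are at least $d/2$ such steps, and in each its context is at least $x$. So at most $y$ requests are mature in any step. At most $y$ start in any step, since requests that start together are mature together.

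For $1\le u\le y$, monotonicity and subadditivity give
$$f(y\times x)\le\lceil y/u\rceil f(u\times x)\le\frac{2y}uf(u\times x),$$
and likewise for $g$ and $\sigma$. Each step therefore lasts at least $f(y\times x)/(2y)$ per mature request, plus $g(y\times\sigma)/(2y)$ per starting request. It follows that the $q$-th completion occurs no earlier than time $qF/(2y)$. Summing over $q$,
$$\mathrm{OPT}_\Delta(H)\ge\frac{|H|^2F}{4y}\ge\frac{k^2F}{16y}. \tag{8}$$

**Step 4: Summation.** By monotonicity, deleting requests from a schedule lengthens no step. Hence the optima of the individual groups sum to at most $\mathrm{OPT}_\Delta$. Each group serves as a witness at most twice. Combining (7) and (8),
$$\mathrm{TEL}_\Delta\le2^{13}(1+\log_2T)\,\mathrm{OPT}_\Delta.\qquad∎$$

## C Proofs of the Lower Bounds for Oblivious Schedules

### C.1 Proofs for Theorem 3.5, Part 3, and Theorem 3.6

Fix $k$ and let the integer $K$ tend to infinity. Take three groups of $k$ requests.

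| Group | Prompt | Output | Volume |
|---|---|---|---|
| 1 | $1$ | $K^3,2K^3,\dots,kK^3$ | $O(K^6)$ |
| 2 | $K^5$ | $K^2$ | $K^7+O(K^4)$ |
| 3 | $K^6$ | $1$ | $K^6+1$ |

Use the first $\gamma$ groups, with $\gamma=2$ for affine clocks and $\gamma=3$ for prefill clocks. Choose $M$ so large that all peaks fit together and $\alpha$ is as small as desired. Consider the first $\gamma$ of the three clocks whose costs are
$$\Phi_1=X/K^3,\qquad\Phi_2=Y/K^7,\qquad\Phi_3=Z_G/K^6\ \text{ with }G(s)=s .$$

**Each optimum is at most $(1+o(1))\,k(k+1)/2$.** For $\Phi_1$, start all requests at once. For $\Phi_i$ with $i\ge2$, finish the other groups first and then run group $i$ serially. In each case the other groups contribute $o(1)$, because $k$ is fixed.

**No schedule is good for all these clocks.** Order the requests of any schedule by completion, breaking ties arbitrarily. Let $N_i(j)$ count the members of group $i$ up to and including $j$ in this order.

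The outputs in group 1 are distinct positive multiples of $K^3$, so $C_j\ge K^3N_1(j)$. Also $U(C_j)\ge K^7N_2(j)$, and at least $K^6N_3(j)$ prompt tokens have been processed by step $C_j$. Since $\sum_iN_i(j)$ is the position of $j$ in the order,
$$\sum_{i=1}^\gamma\Phi_i\ge\frac{\gamma k(\gamma k+1)}2 .$$
The same inequality holds in expectation for a random schedule. So one of the $\gamma$ clocks has expected ratio at least $(1-o(1))(\gamma k+1)/(k+1)$. Letting $K\to\infty$ and then $k\to\infty$ gives the bound $\gamma$. ∎

The bounds persist if all coefficients must be positive. On a fixed instance, a small positive perturbation lowers no cost, and it changes the cost of the comparison schedules by an arbitrarily small amount.

### C.2 Proof for Theorem 3.7

Take $L$ requests with $s_i=2^L4^i$ and $o_i=2^{L-i}$, for $i=1,\dots,L$. Then $T=8^L+1$, and $M\ge T$ is arbitrary. Let clock $\ell$ be the sparse-attention clock with $w=s_\ell$, and put $u_\ell=o_\ell s_\ell$.

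Under clock $\ell$, request $\ell$ consumes total time exactly $u_\ell$. A request $i>\ell$ consumes $o_is_\ell$, and a request $i<\ell$ consumes at most $2o_is_i$. Both quantities are at most $2u_\ell2^{-|i-\ell|}$.

Run the requests serially in decreasing order of $|i-\ell|$. At most two requests lie at each distance $e\ge1$, and at most $2e+1$ are unfinished while either of them runs. Hence
$$\mathrm{OPT}_\ell\le u_\ell+4u_\ell\sum_{e\ge1}(2e+1)2^{-e}=21u_\ell .$$

In any schedule, every request $j$ with $C_j\ge C_\ell$ has latency at least $u_\ell$ under clock $\ell$. Averaged over $\ell$, the number of such requests is at least $(L+1)/2$. So for any random schedule, some clock has expected ratio at least $(L+1)/42=\Omega(\log T)$. ∎
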